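# A Short Proof of Primal-Dual Convergence for Predicted Decrease Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $O(1/k)$ primal-dual estimate of Beck, Pauwels and Sabach for dual-based predicted decrease approximation (PDA) methods. The original argument applies strong duality twice and derives an exact primal formula for the optimality measure. We show that these steps can be dropped: it is enough to compare all the dual iterates with a single point, a multiplier of the last primal recovery step. The proof covers every variant of the method with the original constants. It passes through a sharper bound that contains no optimal value and needs no constraint qualification.

**Keywords:** Predicted decrease approximation, duality gap, primal recovery, conditional gradient algorithm

## 1 Introduction

### 1.1 Context

Problems of the form
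$$\min_{x\in\mathbb R^n}\{f(Ax)+g(Bx)\},$$
with $f$ strongly convex and $g$ convex and Lipschitz, are often solved through their duals. The support vector machine (SVM) with offset is the standard example. When $A$ has a nontrivial kernel, a dual point only suggests a value for $Ax$, and the rest of $x$ must be recovered by an extra minimization.

Beck, Pauwels and Sabach [3] analyzed this procedure for any dual method whose steps secure a fraction $1/\gamma$ of the decrease predicted by a conditional gradient step. This class contains the proximal gradient method, greedy coordinate descent and certain working set methods. Their main result [3, Theorem 3.10] bounds the duality gap by $O(1/k)$.

Its proof rests on eight auxiliary statements, five of which set up the link between the primal and dual problems. It is natural to ask how much of this duality theory the theorem requires.

### 1.2 Contributions

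Our main observation is that the first order optimality condition of the last recovery step suffices. The optimality measure of the dual problem is a supremum over dual points. In [3] this supremum is evaluated exactly at every iterate. We only bound it from below, by inserting the same point at every iterate. The proof then consists of one elementary lemma and one telescoping sum.

The following parts of the original argument are no longer needed.

- Compactness of the dual feasible set, existence of optimal solutions, and strong duality for the main problem [3, Lemmas 3.2 and 3.3].
- Strong duality for the family of recovery problems, and the resulting representation of the optimality measure [3, Lemma 3.9 and Theorem 3.8].
- The intermediate analysis of dual suboptimality, with its sign conditions [3, (2.4), Lemmas 2.7 and 2.8]. We keep only the weighted summation from it.

No result of [3] and no strong duality theorem is invoked. Equality of the primal and dual optimal values becomes a consequence of the theorem.

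### 1.3 Relations with previous works

**The PDA framework.** The model, the method and the estimate (2.9) below are due to [3]. To our knowledge, the proof given there is the only previous proof of the full statement. Our inequality (2.12) is the usual conditional gradient descent estimate, which appears as [3, Lemma 2.6].

**Weighted sums.** The trial stepsize $2\gamma/(i+2\gamma)$ comes from [6], and the use of linearly growing weights from [7, 1]. Both are used in [3]. Summing function values directly, without subtracting the optimal value, follows Freund and Grigas [5, proof of Theorem 2.1]; see also Nesterov [8] and Peña [9, Theorem 1]. We claim no novelty for this computation.

**Duality gaps of conditional gradient methods.** The analyses in [1, 5, 8, 9], and more recently [11], concern linear oracles that are exact or have additive errors, and they include no recovery step. To apply them here, one would still have to relate their gaps to the value of the recovery problem. This is the part of the proof that we shorten. Our inequality (2.10) is related to the comparison of the minmax and Wolfe bounds in [5, Section 2]. Testing an averaged inequality against a fixed point is also a familiar device for saddle point methods [4]. What we add is the choice of the recovery multiplier as that point.

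### 1.4 Organization of the paper

Section 2 recalls the model and the method, and Section 2.3 contains the proof. Section 3 is not needed for the proof. It explains the remaining role of the regularity conditions of [3] and illustrates the result on the SVM.

### 1.5 Notation

Norms are Euclidean for vectors and spectral for matrices. We write $[y,z]$ for a line segment, $\delta_Z$ for the indicator function of a set $Z$, and $\varphi^*$ for the conjugate of $\varphi$. We use the following textbook facts about a proper closed convex function $\varphi$.

- Fenchel's inequality $\varphi(y)+\varphi^*(p)\ge\langle p,y\rangle$ holds for all $y,p$. Equality is equivalent to $p\in\partial\varphi(y)$, and also to $y\in\partial\varphi^*(p)$ [10, Theorem 23.5].
- If $\varphi$ is real-valued, it has a subgradient at every point [10, Theorem 23.4]. If it is also $\ell$-Lipschitz, then $\|p\|\le\ell$ on $\operatorname{dom}\varphi^*$ [10, Corollary 13.3.3].
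- If $\varphi$ is $\mu$-strongly convex, then $\varphi^*$ is real-valued and has a $\frac1\mu$-Lipschitz gradient [2, Theorem 5.26].
- If $\nabla\varphi$ is $L$-Lipschitz, then $\varphi(y)\le\varphi(z)+\langle\nabla\varphi(z),y-z\rangle+\frac L2\|y-z\|^2$ for all $y,z$ [2, Lemma 5.7].

## 2 The dual-based $\frac1\gamma$-PDA method

### 2.1 Model and basic properties

Given $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{q\times n}$, the primal problem is
$$\bar p\equiv\inf_{x\in\mathbb R^n}\{\Phi(x)\equiv f(Ax)+g(Bx)\}.\tag{2.1}$$
We keep only the first three of the five conditions in [3, Assumption 2].

**Assumption 1.**

- (A) *The rows of $A$ are linearly independent.*
- (B) *The function $f:\mathbb R^r\to(-\infty,\infty]$ is proper, closed and $\mu$-strongly convex.*
- (C) *The function $g:\mathbb R^q\to\mathbb R$ is convex and $L_g$-Lipschitz.*

Set
$$M=-(AA^T)^{-1}AB^T,\qquad Z=\{z\in\operatorname{dom}g^*: B^Tz\in\operatorname{im}(A^T)\}.$$
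The dual problem [3, (3.6)] is the minimization of $H=F+G$, where
$$F(z)=f^*(Mz),\qquad G(z)=g^*(z)+\delta_Z(z).$$
Its optimality measure at $z\in Z$ is
$$S(z)=\sup_{p\in Z}\{\langle\nabla F(z),z-p\rangle+G(z)-G(p)\}.\tag{2.2}$$
In [3] these functions are called $H_1,F_1,G_1,S_1$. The set $Z$ has diameter at most $2L_g$, and $\nabla F$ is Lipschitz with constant $L=\|M\|^2/\mu$.

If $B^Tz=-A^Tw$, then $Mz=w$. Hence
$$\langle z,Bx\rangle=-\langle Mz,Ax\rangle\quad\text{for all }z\in Z,\ x\in\mathbb R^n.\tag{2.3}$$
Adding Fenchel's inequalities for $f$ at $(Ax,Mz)$ and for $g$ at $(Bx,z)$ therefore gives $\Phi(x)+H(z)\ge0$. This is weak duality:
$$\bar p+H(z)\ge0\quad\text{for all }z\in Z.\tag{2.4}$$

### 2.2 The method

Fix $\gamma\ge1$ and define
$$c_i=i+2\gamma-1,\qquad W_k=\sum_{i=0}^kc_i=\frac{(k+1)(k+4\gamma-2)}2,$$
$$Q_\lambda(y,z)=F(z)+\langle\nabla F(z),y-z\rangle+\frac\lambda2\|y-z\|^2.$$

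> **Dual-based $\frac1\gamma$-PDA method [3].**
>
> **Initialization.** $z^0\in Z$.
>
> **General step** ($k=0,1,\dots$).
>
> (i) Select a closed set $Z^k\supseteq[z^k,u^k]$, where $u^k\in Z$ satisfies
> $$\langle\nabla F(z^k),z^k-u^k\rangle+G(z^k)-G(u^k)\ge\tfrac1\gamma S(z^k).\tag{2.5}$$
>
> (ii) Let $z^{k+1}$ minimize over $Z^k$ either $H$ (*exact update*) or $Q_{L_k}(\cdot,z^k)+G$ (*local model update*).
>
> (iii) With $v^i=\nabla f^*(Mz^i)$, define $s^k$ by one of two rules.
> - *Averaging:* $s^k=\frac1{W_k}\sum_{i=0}^kc_iv^i$.
> - *Best iterate:* $s^k=v^{k_0}$, where $k_0$ minimizes $S(z^i)-H(z^i)$ over $0\le i\le k$.
>
> (iv) Recover $x^k\in\operatorname{argmin}\{g(Bx):Ax=s^k\}$.

For an exact update we put $L_k=L$. A local model update must pass the test
$$F(z^{k+1})\le Q_{L_k}(z^{k+1},z^k).\tag{2.6}$$
It uses either $L_k=L$, or backtracking, which takes the first of $\bar L,\eta\bar L,\eta^2\bar L,\dots$ that passes the test ($\bar L>0$, $\eta>1$). Every value that is at least $L$ passes, so $L_kL_g^2\le\tilde K$, where
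$$\tilde K=\begin{cases}L\,L_g^2,&\text{without backtracking},\\ \max\{\eta L,\bar L\}\,L_g^2,&\text{with backtracking}.\end{cases}$$
This is the constant of [3, (3.15)].

We use only one property of step (ii):
$$H(z^{k+1})\le Q_{L_k}(y,z^k)+G(y)\quad\text{for all }y\in[z^k,u^k].\tag{2.7}$$
For an exact update it follows from $H(z^{k+1})\le H(y)$ and $F\le Q_L(\cdot,z^k)$. For a local model update it follows from (2.6) and the minimality of $z^{k+1}$.

### 2.3 Convergence analysis

The comparison point comes from the classical optimality condition for step (iv), which we prove for completeness.

**Lemma 2.1.** *If $\bar x$ minimizes $g(Bx)$ subject to $Ax=s$, then $\partial g(B\bar x)$ contains a point of $Z$.*

*Proof.* Let $h(y)=\inf_{d\in\ker A}g(y+Bd)$. This function is convex and satisfies $h\le g$, with equality at $B\bar x$. It is real-valued, since $h(y)\ge h(B\bar x)-L_g\|y-B\bar x\|$. Take $p\in\partial h(B\bar x)$. Because $h\le g$ with equality at $B\bar x$, we have $p\in\partial g(B\bar x)\subseteq\operatorname{dom}g^*$. Because $h$ is constant on $B\bar x+B\ker A$, we have $B^Tp\in(\ker A)^\perp=\operatorname{im}(A^T)$. □

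We can now prove the main result. The feasibility claims together with the bound (2.9) are [3, Theorem 3.10].

**Theorem 2.2** (primal-dual convergence). *Under Assumption 1, let $\{z^k\}$ and $\{x^k\}$ be generated by the dual-based $\frac1\gamma$-PDA method, with any of the options in steps (ii) and (iii). Then for every $k\ge0$ we have $z^k\in Z$, $Ax^k\in\operatorname{dom}f$, and*
$$\Phi(x^k)+H(z^{k+1})\le\frac{(\gamma-1)(2\gamma-1)\big(H(z^0)-H(z^{k+1})\big)+\gamma^2\sum_{i=0}^kL_i\|u^i-z^i\|^2}{W_k}.\tag{2.8}$$
*In particular,*
$$f(Ax^k)+g(Bx^k)+H(z^{k+1})\le\frac{2\gamma}{k+2\gamma}\left(\frac{2\gamma-2}{k+1}\big(H(z^0)+\bar p\big)+4\tilde K\gamma\right).\tag{2.9}$$

*Proof.* Write $H_i=H(z^i)$, $S_i=S(z^i)$ and $K_i=L_i\|u^i-z^i\|^2$. Taking $y=z^i$ in (2.7) gives $H_{i+1}\le H_i$, so every $z^i$ lies in $Z$. Fenchel's equality
$$f(v^i)+F(z^i)=\langle v^i,Mz^i\rangle$$
shows that $v^i\in\operatorname{dom}f$. By convexity, $Ax^k=s^k\in\operatorname{dom}f$.

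*Comparison with one point.* Fix $k$, take $p\in Z\cap\partial g(Bx^k)$ from Lemma 2.1, and consider the convex function
$$\psi(s)=f(s)-\langle Mp,s\rangle-g^*(p).$$
By (2.3) and Fenchel's equality for $g$, we have $\psi(s^k)=\Phi(x^k)$. Since $\nabla F(z^i)=M^Tv^i$, inserting $p$ in (2.2) gives, for every $i$,
$$S_i\ge\langle v^i,Mz^i-Mp\rangle+G(z^i)-g^*(p)=H_i+\psi(v^i).\tag{2.10}$$
Consequently,
$$\Phi(x^k)=\psi(s^k)\le\frac1{W_k}\sum_{i=0}^kc_i(S_i-H_i).\tag{2.11}$$
For averaging this follows from Jensen's inequality. For the best iterate it follows from $\psi(v^{k_0})\le S_{k_0}-H_{k_0}=\min_{i\le k}(S_i-H_i)$.

*Summation.* Take $y=z^i+t(u^i-z^i)$ in (2.7), with $t\in[0,1]$. The convexity of $G$ and (2.5) yield
$$H_{i+1}\le H_i-\frac t\gamma S_i+\frac{t^2}2K_i.\tag{2.12}$$
Let $T_i=c_i(c_i-1)/2$, so that $T_{i+1}=T_i+c_i=c_i(c_i+1)/2$. Choose $t=2\gamma/(c_i+1)\le1$. Then $T_{i+1}t/\gamma=c_i$ and $T_{i+1}t^2/2\le\gamma^2$, so multiplying (2.12) by $T_{i+1}$ gives
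$$c_i(S_i-H_i)\le T_iH_i-T_{i+1}H_{i+1}+\gamma^2K_i.$$
Summing over $i=0,\dots,k$ and using (2.11), we obtain
$$W_k\Phi(x^k)\le T_0H_0-T_{k+1}H_{k+1}+\gamma^2\sum_{i=0}^kK_i.$$
This is (2.8), because $T_{k+1}=T_0+W_k$ and $T_0=(\gamma-1)(2\gamma-1)$.

Finally, (2.4) gives $-H_{k+1}\le\bar p$ and $H_0+\bar p\ge0$. As $0\le T_0\le\gamma(2\gamma-2)$ and $K_i\le4\tilde K$, the numerator in (2.8) is at most the nonnegative number
$$\gamma(2\gamma-2)(H_0+\bar p)+4\gamma^2(k+1)\tilde K.$$
Dividing by $W_k\ge(k+1)(k+2\gamma)/2$ proves (2.9). □

**Remark 2.3** (Strong duality). *Whenever the method can be run, (2.4) and (2.9) give $0\le\bar p+\inf H\le\Phi(x^k)+H(z^{k+1})\to0$. The identity $\bar p=-\inf H$, which is an input to the proof in [3], thus follows from the theorem.*

**Remark 2.4** (The comparison point). *The vector $p$ depends on the horizon $k$, but not on the index $i$. This is what allows Jensen's inequality to be applied to the single explicit function $\psi$. The method never has to compute $p$.*

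## 3 Complements and illustration

### 3.1 Existence of the iterates

Assumption 2 of [3] contains two further conditions. Condition (D) asks that $\operatorname{dom}g^*$ be closed, and we have no use for it. Condition (E) reads as follows in our notation.

- (E) *Either $g$ is polyhedral and $Z\neq\emptyset$, or $Z$ meets the relative interior of $\operatorname{dom}g^*$.*

Like the original theorem, Theorem 2.2 is a statement about any sequences that the method generates. The only remaining role of (E) is to ensure that such sequences exist, and this too can be checked directly.

**Proposition 3.1.** *Under Assumption 1 and condition (E), every step of the method can be carried out.*

*Proof.* The set $Z$ is nonempty and bounded. The function $G$ is closed, being the sum of $g^*$ and the indicator of a subspace. Hence the sum of $G$ and a continuous function attains its minimum on every closed set that meets $Z$. This settles step (ii). It also shows that the supremum in (2.2) is attained, and a maximizer satisfies (2.5) because $S\ge0$.

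Step (iv) minimizes $g$ over the nonempty affine set $Y=\{Bx:Ax=s^k\}$. For $z\in Z$, the function $\tilde g=g-\langle z,\cdot\rangle$ is bounded below by $-g^*(z)$, and by (2.3) it differs from $g$ by a constant on $Y$. If $g$ is polyhedral, step (iv) is therefore a feasible linear program with finite value, and it has a solution.

Otherwise, take $z\in Z$ in the relative interior of $\operatorname{dom}g^*$. Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}(\operatorname{dom}g^*-z)$. Since $g=g^{**}$,
$$\tilde g(y)=\sup_{w\in U}\{\langle w,y\rangle-g^*(z+w)\}=\tilde g(\Pi y).$$
A convex function is continuous on the relative interior of its domain [10, Theorem 10.1]. Thus there are $\varepsilon>0$ and $\beta$ such that $g^*(z+w)\le\beta$ whenever $w\in U$ and $\|w\|\le\varepsilon$. It follows that $\tilde g(y)\ge\varepsilon\|y\|-\beta$ on $U$. So the continuous function $\tilde g$ attains its minimum on the affine set $\Pi Y\subseteq U$, and hence on $Y$. □

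**Remark 3.2** (Condition (E) is not necessary). *Let $A=(1\ \ 0)$, $B=I_2$ and $g(y)=|y_1|+\max_{0\le\tau\le1}\{\tau y_2-\tau^2/2\}$. Then $g$ is not polyhedral, and $Z=[-1,1]\times\{0\}$ lies on the boundary of $\operatorname{dom}g^*=[-1,1]\times[0,1]$, so (E) fails. However, steps (i) and (ii) only need $Z\ne\emptyset$, and $x^k=(s^k,0)$ solves step (iv). Theorem 2.2 still applies.*

### 3.2 Support vector machine with offset

Given data $a_1,\dots,a_q\in\mathbb R^r$, labels $\tau_j\in\{-1,1\}$ and $C>0$, the SVM problem is
$$\min_{w,b}\ \frac12\|w\|^2+\frac Cq\sum_{j=1}^q\max\{0,\,1-\tau_j(\langle w,a_j\rangle-b)\}.$$
This is (2.1) with $x=(w,b)$, $Ax=w$ and $(Bx)_j=\tau_j(\langle w,a_j\rangle-b)$. The columns of $M$ are the vectors $-\tau_ja_j$, and
$$Z=\{z\in[-C/q,0]^q:\langle\tau,z\rangle=0\}.$$
Step (iv) selects the best offset $b$. The comparison point $p$ is a vector of slopes of the $q$ loss terms at $x^k$, and the condition $\langle\tau,p\rangle=0$ expresses the optimality of that offset.

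The working set rule of [3, Section 2.2.5] has $\gamma=q$, and $u^i-z^i$ has at most two nonzero entries. Hence $\|u^i-z^i\|^2\le2C^2/q^2$. Starting from $z^0=0$, we also have $H(z^0)-H(z^{k+1})\le\bar p\le\Phi(0)=C$. With exact updates, (2.8) therefore gives
$$\Phi(x^k)+H(z^{k+1})\le\frac{2(q-1)(2q-1)\,C}{(k+1)(k+4q-2)}+\frac{4C^2\|M\|^2}{k+4q-2}.$$
This is an explicit refinement of the kind anticipated in [3, Remark 3.12].

## 4 Conclusion

The primal-dual rate of dual-based PDA methods follows from the usual descent estimate once all dual iterates are compared with one multiplier of the last recovery step. Two features of the argument are worth recording.

- No optimal solution of either problem appears. The optimal value enters only at the end, through weak duality, to put the computable bound (2.8) in the form stated in [3].
- The regularity condition is separate from the rate. It guarantees that the iterates exist, and the estimate holds whenever they do.
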